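# Playing in the Open: Strategic Uncertainty Is Decidable for Hierarchies of Agents with Dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In information-theoretic security the adversary knows the protocol, and only the random choices of the participants are hidden. The logic ATLH of Tabatabaei and Jamroga describes strategic abilities to control Hartley uncertainty, but it measures uncertainty independently of the strategy being played. If deterministic perfect-recall strategies are made public, synthesis becomes undecidable, even for two agents of whom one sees everything and the other nothing.

We show that randomisation restores decidability. Agents have synchronous perfect recall, strategies are public, and goals must hold on all outcomes. In each round every agent rolls a finite die, whose size is chosen together with the strategy. A roll is visible to its owner and to every agent who sees all that the owner sees. We prove that synthesis from arbitrary formulas of linear time and Hartley uncertainty is then decidable, with finite-memory strategies, whenever the agents are linearly ordered by information. More generally, we determine exactly which information architectures are decidable. We also show that, already for one player and one observer, decidability is lost if Hartley measure is replaced by Shannon entropy, or fresh rolls by a one-time key of arbitrary length.

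## 1 Introduction

Many security requirements say that a participant can keep an adversary uncertain. A voter should be able to hide her vote from a coercer, and a user should be able to inform her friends without informing outsiders. Tabatabaei and Jamroga [1] proposed to express such requirements in **ATLH**, which extends alternating-time temporal logic [2] with modalities for Hartley uncertainty. For example, $\langle\!\langle v\rangle\!\rangle G\,\mathcal H_c^{\ge 1}\{p\}$ says that the voter can keep the coercer's uncertainty about $p$ at one bit forever.

That logic is inspired by information-theoretic security, but it omits two of its basic assumptions [3]. First, the adversary remembers what he has seen and knows the protocol. This is Kerckhoffs's principle. Secondly, the participants may randomise.

The first assumption alone has a well-known cost. Van der Meyden and Vardi [4] solved synthesis from knowledge-based specifications for a single agent, and conjectured decidability for agents that are linearly ordered by information. Van der Meyden and Wilke [5] refuted the conjecture with just two agents. Their protocols are deterministic.

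In this paper we adopt both assumptions. Each agent rolls a finite die in every round, and whoever sees everything that an agent sees also sees that agent's rolls. Recall is synchronous and perfect, and goals must hold on all outcomes. We obtain the following results.

- **The conjecture holds for agents with dice.** If the agents are linearly ordered by information, synthesis is decidable for all formulas of linear time and Hartley uncertainty, and hence of linear time and knowledge. The operators can be nested freely, and finite memory suffices.
- **The boundary is exact.** Disregard the observers outside the coalition who see everything that every member sees. An architecture is decidable if and only if the coalition and the remaining observers are linearly ordered by information.
- **Both Hartley measure and fresh randomness matter.** For one player and one observer, the Shannon uncertainty that can be maintained is not approximable. It is also undecidable whether a one-time key of some finite length keeps a secret forever.

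The main technical step is a normal form for randomised strategies. It uses one parity progress measure in two directions. Minimal values tell the players how to continue a history, and maximal values tell them how to reach it.

**Related work.** Knowledge that takes the strategy into account is called *informed* in [6]. For deterministic strategies, informed synthesis is decidable for one agent [4] and for broadcast systems [5]. Specifications in which knowledge occurs only positively reduce to synthesis without knowledge [5], but they cannot express secrecy. For hierarchical systems, decidability with unrestricted specifications is known under the *uninformed* semantics [6, 7]. Belardinelli et al. [8] study logics that record whose strategies are known to whom. Kupferman, Leshkowitz and Shamash Halevy [9] synthesise transducers that hide temporal secrets, and leave open the case of an observer who knows the deterministic transducer. We know of no earlier decidability result for unrestricted informed specifications on hierarchical systems.

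Supervisory control of opacity is close in spirit, because a permissive supervisor resembles a randomised strategy. Dubreil, Darondeau and Marchand [10] handle one informed observer and a safety goal under comparability assumptions; see [11] for a recent survey. Section 3.2 explains why most permissive strategies do not suffice in our setting.

Our procedure eliminates the agents one at a time, as in distributed synthesis without knowledge [12, 13], where nondeterministic strategies have also been considered [14]. Our classification is an epistemic counterpart of the information fork criterion [15]. Finally, Shannon entropy of the state distribution has recently been studied as an objective in decision processes and stochastic games [16, 17].

## 2 Logics of Strategic Ability

### 2.1 Models and Strategies

A *concurrent epistemic game model* $M$ has finite sets $Agt$, $St$ and $Act$ of agents, states and actions, and a valuation of atomic propositions. Each agent $a$ has an equivalence $\sim_a$ on $St$. It also has nonempty sets $d(a,q)$ of available actions, which agree on $\sim_a$-equivalent states. Each state and tuple of available actions has a nonempty set of successors. Nondeterministic transitions amount to one additional opponent.

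A *history* is a nonempty finite sequence of states. We write $h\sim_a h'$ if $h$ and $h'$ have equal length and are $\sim_a$-equivalent at every position. A *strategy* for $a$ maps histories to available actions and is constant on $\sim_a$-classes. For a tuple $s_A$ of strategies of a coalition $A$, let $out(s_A)$ be the set of infinite paths, starting in any state, on which $A$ follows $s_A$. We call these paths and their prefixes *outcomes*.

### 2.2 Hartley Uncertainty

Let $\beta$ be a finite set of formulas. In [1], $\mathcal H_b^{\otimes m}\beta$ holds in $q$ if $\log n\otimes m$. Here $n$ is the number of valuations of $\beta$ that occur in states $q'\sim_b q$, and $\otimes\in\{<,\le,=,\ge,>\}$. We take $m$ to be the binary logarithm of a positive integer, which loses no expressive power.

Knowledge $\mathcal K_b\psi$ is defined by $\psi\wedge\mathcal H_b^{=0}\{\psi\}$. Conversely, $\mathcal H_b^{\otimes m}\beta$ is a Boolean combination of formulas $\mathcal K_b\neg\chi$, where $\chi$ ranges over the conjunctions that describe valuations of $\beta$ [1]. Both translations remain valid in the semantics introduced below.

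## 3 Motivating Example

### 3.1 A Repeated Referendum

In each round a voter $v$ casts a vote, which is published at the end of the round. Until then, the coercer $c$ should not know it:
$$\langle\!\langle v\rangle\!\rangle G\,(\mathsf{cast}\to\mathcal H_c^{\ge1}\{V_A\}).$$
If uncertainty is computed from the model alone, the strategy "always vote for $A$" satisfies the requirement. Of course, it hides nothing from a coercer who knows it.

Suppose that the strategy is public and deterministic, and that the voter holds a secret $\ell$-bit key. Each round must split the keys still considered possible into two nonempty sets. Publication may leave only the smaller set, so the voter can guarantee secrecy for just $\ell$ rounds. The *number* of indistinguishable histories is thus a resource, and it can act as a counter. With a fresh private roll in each round, the voter succeeds forever.

### 3.2 No Most Permissive Strategy

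Now let the voter choose when to vote, once and for all, and let the coercer observe nothing. Consider the goal
$$F\,\mathsf{voted}\ \wedge\ G\,\neg\mathcal K_c\,\mathsf{voted}.$$
For every $n$, some strategy satisfies the first conjunct and maintains the second up to time $n$. Yet no strategy with finite dice satisfies both. If undecided histories exist at all times, König's lemma gives an outcome on which the voter never votes.

So one cannot simply play all winning strategies at once. Ignorance needs infinitely many witnessing histories, and the limits of those histories must satisfy the goal too.

## 4 ATL with Uncertainty and Public Strategies

### 4.1 Syntax

The path formulas of **ATLH**\* are
$$\gamma::=p\mid\neg\gamma\mid\gamma\wedge\gamma\mid X\gamma\mid\gamma\,\mathcal U\,\gamma\mid\mathcal H_b^{\otimes m}\{\gamma,\dots,\gamma\}\mid\langle\!\langle A\rangle\!\rangle\gamma .$$
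The operators $F$ and $G$ are defined as usual. In a *state formula*, every temporal operator lies in the scope of a strategic operator.

### 4.2 Semantics

An *architecture* is a preorder $\preceq$ on $Agt$. We read $a\preceq b$ as "$a$ sees everything that $b$ sees", and write $a\prec b$ for the strict relation. A model *respects* the architecture if $a\preceq b$ implies ${\sim_a}\subseteq{\sim_b}$.

**Definition 1 (Dice).** For $N\ge1$, the model $M^N$ has states $(q,r)$ with $q\in St$ and $r\in\{1,\dots,N\}^{Agt}$. The first component determines the propositions and available actions, and evolves as in $M$. The second takes an arbitrary new value at every step. We put $(q,r)\sim_a(q',r')$ iff $q\sim_a q'$ and $r_b=r'_b$ for all $b$ with $a\preceq b$.

Thus an agent's rolls are part of what he observes, and $M^N$ respects the architecture whenever $M$ does. A strategy in $M^N$ is a randomised strategy in $M$.

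Fix $s_A$ in $M^N$. Path formulas are evaluated at pairs $(\lambda,n)$ with $\lambda\in out(s_A)$. The Boolean and temporal clauses are standard, and the other two are as follows.

- $\mathcal H_b^{\otimes m}\beta$ holds at $(\lambda,n)$ iff $\log z\otimes m$. Here $z$ is the number of valuations of $\beta$ at pairs $(\lambda',n)$ with $\lambda'\in out(s_A)$ and $\lambda'[0..n]\sim_b\lambda[0..n]$.
- A nested formula $\langle\!\langle A'\rangle\!\rangle\gamma'$ holds at $(\lambda,n)$ iff it holds in the state of $M$ underlying $\lambda[n]$.

Finally, $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$ iff there are $N$ and $s_A$ in $M^N$ such that $\gamma$ holds at $(\lambda,0)$ for every outcome $\lambda$ that starts in a state $(q,r)$. Outside strategic operators, $\mathcal H$ is read as in Section 2.2. As in [1], the truth of a strategic formula depends only on the current state.

**Observation 2.** Rolls that a strategy ignores can be deleted from $M^N$ without changing the truth of any formula.

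Indeed, the outcomes are pairs consisting of a reduced outcome and an arbitrary sequence of ignored rolls. Each indistinguishability relation is a product relation on these pairs. The claim follows by induction on formulas.

### 4.3 Model Checking

A *setting* consists of an architecture, a coalition $A$, and a set $B$ of *observers*, which may intersect $A$. Its *synthesis problem* takes as input a model $M$ that respects the architecture, a state $q$, and a formula $\gamma$. The formula has no strategic operators, and uses $\mathcal H_b$ only for $b\in B$. The question is whether $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$.

An agent $b$ is an *insider* if $b\preceq a$ for all $a\in A$. The *core* of the setting consists of $A$ and all observers that are not insiders. It is a *chain* if any two of its members are $\preceq$-comparable.

**Theorem 3.**

1. *If the core is a chain, the synthesis problem is decidable, uniformly in the setting. For a positive instance, one can compute $N$ and a winning finite-memory strategy in $M^N$.*
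2. *Otherwise the problem is undecidable. This holds already for goals $Gp$ and $XG\varphi$, where $\varphi$ is a conjunction of at most two formulas of the form $\mathcal H_b^{\ge1}\{p\}$.*

**Corollary 4.** *Model checking of **ATLH**\* state formulas is decidable for models and architectures in which all agents are linearly preordered by information.*

*Proof.* Evaluate the strategic subformulas from the inside out, replacing each by a fresh proposition. ∎

Our procedure is non-elementary. This is unavoidable when the number of agents is unbounded. For goals without $\mathcal H$ the dice can be fixed to one value, so the lower bounds for hierarchical synthesis apply [12, 13].

## 5 Chains of Agents Are Decidable

Fix an instance whose core is a chain. We may assume $A\neq\emptyset$, since otherwise we can add to $A$ a blind agent with one action, less informed than everybody else. We also assume that $\gamma$ uses $\mathcal K$ in place of $\mathcal H$. Let $\Phi$ consist of the subformulas of $\gamma$ and their negations.

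Group the core into *levels* $1,\dots,k$ of $\preceq$-equivalent agents, with the best informed at level 1. Level 1 consists of insiders and contains a member of $A$. Hence every insider sees everything that any core agent sees. Every observer is either an insider or belongs to a level $j\ge2$. Let $O_j$ be the set of indistinguishability classes of states at level $j$, so that $O_j$ refines $O_{j+1}$.

### 5.1 Strategies as Towers of Trees

A *$j$-label* is a sequence $(o_i,\alpha_i,P_i)_{j\le i\le k}$ such that:

- $o_i\in O_i$ and $o_j\subseteq\dots\subseteq o_k$;
- $\alpha_i$ gives each member of $A$ at level $i$ an action available in $o_i$;
- $P_i\subseteq\Phi$.

The set $P_i$ is meant to list the formulas that level $i$ considers possible. For a $j$-label $\sigma$, put $obs(\sigma)=o_j$ and $P(\sigma)=P_j$. For $j<k$, let $\sigma^\uparrow$ be $\sigma$ without its first triple.

A *$j$-tree* is an unordered tree whose root has a special label $\epsilon$ and whose other nodes have $j$-labels. We put $\epsilon^\uparrow=\epsilon$ and $P(\epsilon)=\emptyset$, and apply $obs$ and $P$ also to nodes.

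**Definition 5 (Projection).** Let $t$ be a $j$-tree and $t'$ a $(j+1)$-tree. Let $\pi:t\to t'$ send the root to the root, children to children, and nodes labelled $\sigma$ to nodes labelled $\sigma^\uparrow$. We say that $x$ lies *over* $\pi(x)$. The map $\pi$ is a *projection* if:

- **(P1)** for every node $x$, every child $u'$ of $\pi(x)$, and every $o\in O_j$ with $o\subseteq obs(u')$, some child of $x$ over $u'$ has observation $o$;
- **(P2)** $P(u)=\bigcup\{P(x)\mid\pi(x)=u\}$ for every node $u$ of $t'$.

A $k$-tree is *complete* if every node has, for each $o\in O_k$, a child with observation $o$.

A 1-tree contains enough data to evaluate $\gamma$. A *trajectory* in it is an infinite sequence $(x_0,q_0)(x_1,q_1)\dots$, where $x_0x_1\dots$ is a branch starting at a child of the root and $q_n\in obs(x_n)$. We require that $q_{n+1}$ is a possible successor of $q_n$ when $A$ plays the actions in the label of $x_n$.

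The *tree value* of a formula at position $n$ of a trajectory is defined by the usual Boolean and temporal clauses, together with the following two.

- For an insider $b$, $\mathcal K_b\psi$ holds iff $\psi$ holds at $n$ on all trajectories through $x_n$ whose states satisfy $q'_i\sim_b q_i$ for $i\le n$.
- For $b$ at level $j\ge2$, $\mathcal K_b\psi$ holds iff $\neg\psi$ is not in the component $P_j$ of the label of $x_n$.

A 1-tree is *correct* if two conditions hold. First, $\gamma$ holds at position 0 of every trajectory with $q_0=q$. Secondly, for every non-root node $x$, $P(x)$ is the set of formulas of $\Phi$ that hold at $x$ on some trajectory through $x$.

A *tower* is a sequence of finitely branching trees and projections $t_1\to\dots\to t_k$, where $t_j$ is a $j$-tree, $t_1$ is correct, and $t_k$ is complete.

**Lemma 6.** *If $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$, then a tower exists. Conversely, a tower in which every node has at most $N$ children yields a winning strategy in $M^N$.*

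The tree $t_j$ represents the views of level $j$. The die of level $j$ chooses between siblings that have the same observation and the same projection. The full proof is in the appendix.

### 5.2 Arenas

An *arena* $\mathcal G$ has a finite set $W$ of states, a set of initial states, and a relation $\to$ on $W$. Each state $w$ has a label, a priority $\Omega(w)\in\mathbb N$, and a family of subsets of $W$ called its *demands*. We apply $obs$ and $P$ to states through their labels.

A *run* on a tree assigns to each node $x$ a state $\rho(x)$ with the same label, subject to three conditions:

- the root gets an initial state;
- $\rho(x)\to\rho(x')$ for every child $x'$ of $x$;
- for every demand $D$ of $\rho(x)$, some child $x'$ of $x$ has $\rho(x')\in D$.

The run is *accepting* if every infinite branch satisfies the parity condition, that is, the least priority occurring infinitely often is even. Arenas are a notational variant of the $\mu$-automata of Janin and Walukiewicz [18].

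A *covering* of trees is a map that preserves the root and the labels, and sends the children of each node *onto* the children of its image.

**Lemma 7.** *One can compute an arena $\mathcal G_1$ that accepts only correct 1-trees, and such that every finitely branching correct 1-tree is covered by a finitely branching tree that $\mathcal G_1$ accepts.*

This follows from [18, 19], because correctness is definable in monadic second-order logic and invariant under coverings. Details are in the appendix.

We also need progress measures. For tuples of ordinals, write $\xi\rhd_p\xi'$ if the first $p+1$ components of $\xi$ are lexicographically at least those of $\xi'$, and strictly greater when $p$ is odd. Note that $\xi_1\ge\xi\rhd_p\xi'\ge\xi_2$ implies $\xi_1\rhd_p\xi_2$, where $\ge$ is the full lexicographic order.

**Fact 8** ([20, 21]). *Suppose that every infinite branch of a tree with priorities $\Omega(x)\le d$ satisfies the parity condition. Then the nodes can be assigned $(d+1)$-tuples of ordinals $\mu(x)$ such that $\mu(x)\rhd_{\Omega(x)}\mu(x')$ for every child $x'$ of $x$. Conversely, if $\xi_0\rhd_{p_0}\xi_1\rhd_{p_1}\cdots$, then $p_0p_1\dots$ satisfies the parity condition.*

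### 5.3 Removing One Level

The next lemma is the heart of the proof. A node of $t_{j+1}$ may have unboundedly many nodes of $t_j$ over it, each with its own future. We show that a bounded summary of them is enough.

**Lemma 9.** *From an arena $\mathcal G$ for $j$-trees, with $j<k$, one can compute an arena $\mathcal G'$ for $(j+1)$-trees with the following properties.*

*(a) If $\mathcal G$ accepts a finitely branching tree that has a projection to $t'$, then $\mathcal G'$ accepts $t'$.*

*(b) If $\mathcal G'$ accepts $t'$, then $\mathcal G$ accepts a tree that has a projection to $t'$. If $t'$ is finitely branching, so is that tree.*

*Proof.* **Construction.** An *annotation* is a tuple $(\sigma,R,f,g)$. Here $\sigma$ is a $(j+1)$-label or $\epsilon$, the set $R\subseteq W$ is nonempty, and $f,g$ are subsets of $\to$. We require that every $w\in R$ has a label that $\uparrow$ sends to $\sigma$, and that
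$$P(\sigma)=\bigcup_{w\in R}P(w).\tag{1}$$
The label of the annotation is $\sigma$. The initial annotations are $(\epsilon,\{w_0\},\emptyset,\emptyset)$, with $w_0$ initial in $\mathcal G$.

We allow the step $(\sigma,R,f,g)\to(\sigma',R',f',g')$ iff $\sigma'\ne\epsilon$, both $f'$ and $g'$ are subsets of $R\times R'$, and:

- **(S1)** for every $w\in R$ and every $o\in O_j$ with $o\subseteq obs(\sigma')$, there is $(w,w')\in f'$ with $obs(w')=o$;
- **(S2)** for every $w'\in R'$ there is exactly one $w$ with $(w,w')\in g'$.

For each $w\in R$ and each demand $D$ of $w$, the annotation $(\sigma,R,f,g)$ has a demand. It consists of all $(\sigma',R',f',g')$ such that $(w,w')\in f'$ for some $w'\in D$.

Consider an infinite sequence of annotations $(\sigma_n,R_n,f_n,g_n)$. An *$f$-trace* is an infinite sequence $w_mw_{m+1}\dots$, starting at any index $m$, with $(w_n,w_{n+1})\in f_{n+1}$ for all $n\ge m$. A *$g$-trace* is defined in the same way. The sequence of annotations is *good* if all its $f$-traces and all its $g$-traces satisfy the parity condition of $\mathcal G$.

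A nondeterministic Büchi automaton can guess a violating trace. Hence the good sequences are recognised by a computable deterministic parity automaton [22]. Let $\mathcal G'$ be the product of the annotations with this automaton, with priorities taken from the automaton. Then $\mathcal G'$ accepts a tree iff the tree can be annotated so that it starts with an initial annotation, all steps and demands are respected, and all infinite branches are good.

**Proof of (a).** Let $\rho$ be an accepting run on a finitely branching tree $t$, let $\pi:t\to t'$ be a projection, and take $\mu$ from Fact 8. For a node $u$ of $t'$, put
$$R(u)=\{\rho(x)\mid\pi(x)=u\}.$$
This set is nonempty by (P1), and (1) holds by (P2).

Only finitely many nodes lie over $u$, since they all have the same depth. So for $w\in R(u)$ we can choose, among the nodes over $u$ in state $w$, a node $lo(u,w)$ with least measure and a node $hi(u,w)$ with greatest measure. For a child $u'$ of $u$, put
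$$f(u')=\{(w,\rho(x'))\mid w\in R(u),\ x'\text{ is a child of }lo(u,w)\text{ over }u'\},$$
$$g(u')=\{(\rho(\text{parent of }hi(u',w')),\,w')\mid w'\in R(u')\}.$$
Condition (S1) is (P1) applied to $lo(u,w)$, and (S2) is immediate. The demands are met because $lo(u,w)$ meets the demands of $w$, and each of its children lies over a child of $u$.

Let $(w,w')\in f(u')$, as witnessed by $x'$. Then
$$\mu(lo(u,w))\ \rhd_{\Omega(w)}\ \mu(x')\ \ge\ \mu(lo(u',w')).$$
Let $(w,w')\in g(u')$, and let $x$ be the parent of $hi(u',w')$. Then
$$\mu(hi(u,w))\ \ge\ \mu(x)\ \rhd_{\Omega(w)}\ \mu(hi(u',w')).$$
Thus the least measures form a $\rhd$-chain along every $f$-trace, and the greatest measures form one along every $g$-trace. By Fact 8, every branch of $t'$ is good.

**Proof of (b).** Take an accepted annotation of $t'$. We build $t$ together with its run and its projection. Every node of $t$ is either a *scout* or a *follower*.

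The root is a scout in state $w_0$. Suppose that $x$ lies over $u$ and has state $w$. For each child $u'$ of $u$, we give $x$ the following children over $u'$:

- one follower in state $w'$ for each $(w,w')\in f(u')$;
- if $x$ is a scout, one scout in state $w'$ for each $(w,w')\in g(u')$.

By induction on depth, every node over $u$ has its state in $R(u)$. By (S2), every state of $R(u)$ is carried by exactly one scout over $u$. Together with (1), this gives (P2). The followers provide (P1), by (S1). They also meet all demands of $\mathcal G$, by the demands of the annotations. All edges respect $\to$.

Followers have only followers as children. So an infinite branch of $t$ either consists of scouts and is a $g$-trace, or has a suffix that is an $f$-trace. In both cases it satisfies the parity condition. Finally, $x$ has at most $2|W|$ children over each $u'$. ∎

The choice of $lo$ is the classical argument for positional strategies [20]. By itself it would shrink the sets $R(u)$, and so reveal information. The scouts keep every possibility alive, and the choice of $hi$ makes their limit branches winning. The dice are needed because scouts and followers must share observations while behaving differently.

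### 5.4 The Decision Procedure

*Proof of Theorem 3(1).* Compute $\mathcal G_1$ by Lemma 7, and $\mathcal G_2,\dots,\mathcal G_k$ by Lemma 9. To every state of $\mathcal G_k$ add the demands $\{w\mid obs(w)=o\}$ for $o\in O_k$, so that only complete trees are accepted.

Consider the following finite parity game on the states of $\mathcal G_k$. Builder picks an initial state. At a state $w$, Spoiler picks a demand $D$ of $w$, and Builder must pick $w'\in D$ with $w\to w'$. We answer "yes" iff Builder wins. Finite parity games are effectively solvable with positional strategies [20].

Suppose that $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$, and take a tower by Lemma 6. Replace $t_1$ by a finitely branching covering that $\mathcal G_1$ accepts. The result is still a tower. By Lemma 9(a), $\mathcal G_j$ accepts $t_j$ for every $j$. Builder wins by following an accepting run on $t_k$.

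Conversely, fix a positional winning strategy of Builder. Unfold it into a tree $t_k$, giving a node in state $w$ one child for each distinct answer of Builder at $w$. This tree is complete and accepted. Lemma 9(b) produces $t_{k-1},\dots,t_1$, and $t_1$ is correct by Lemma 7. So we have a tower.

It remains to bound its branching and the memory. Let the *type* of a node of $t_k$ be its state. For $j<k$, let the type of a node of $t_j$ consist of its state, its being a scout or a follower, and the type of its projection. There are finitely many types, and siblings have different types. By construction, the type of a node determines the types of its children.

Hence the branching is bounded by a computable $N$, and Lemma 6 gives a winning strategy in $M^N$. In that strategy, an agent of level $j$ tracks a node of $t_j$, choosing each child from a list by its die. If the lists are ordered by type, the agent only needs to remember the current type. ∎

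**Remark 10.** For $k\ge2$, the problem stays decidable if the dice visible to level $k$ are removed. Then $t_k$ has exactly one child per observation, and the lemmas are unaffected. In the final game, Builder picks one successor per observation so that all demands are met, and Spoiler picks an observation. In particular, one player facing one less informed observer can be handled with only her own private die.

## 6 All Other Settings Are Undecidable

*Proof of Theorem 3(2).* If the core is not a chain, one of the following cases occurs.

1. Two members of $A$ are incomparable.
2. Some $a\in A$ is incomparable with some $b\in B$.
3. There are $a\in A$ and incomparable $b,c\in B$ with $a\prec b$ and $a\prec c$.

Indeed, suppose that cases 1 and 2 fail, and let $a$ be a best informed member of $A$. Two incomparable core agents must then be observers outside $A$. Each is comparable with $a$ and is not an insider, so each is strictly less informed than $a$.

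In each case we describe only the agents named. Every other agent $e$ gets a single action, and the intersection of the relations $\sim_x$ over the named agents $x$ with $e\preceq x$. The resulting model respects the architecture.

In case 1 we use a goal $Gp$. The dice can be fixed to one value, and the problem is the undecidable safety problem for two players with imperfect information and perfect recall [12, 23].

For cases 2 and 3 we reduce from non-halting. The idea of iterating a computation along a chain of indistinguishable histories is familiar from common knowledge [24].

Take a Turing machine started on a blank two-way tape. Let $\Gamma$ be its alphabet of cell contents, including head states, and let $\delta:\Gamma^3\to\Gamma$ be its local rule. For a word $C$ over $\Gamma$, put
$$\tau(C)[i]=\delta(C[i-2],C[i-1],C[i]),$$
with blanks at negative positions. The map $\tau$ performs one step and shifts the tape one cell to the right. A finite transducer computes it letter by letter. Let $C_0\in\Gamma^\omega$ be the initial configuration, with the head at cell 0, and let $C_{t+1}=\tau(C_t)$. The machine halts iff some $C_t$ contains a halting letter.

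The model starts in a state $q$ that the observers distinguish from all others. The first transition chooses a *role* in $\{0,1,2\}$ and a *decoy bit*, both hidden from the observers. In each later step, $a$ plays a letter. If she has played the word $w$, the observers have seen only the following, letter by letter.

| Role | $b$ sees | $c$ sees |
|---|---|---|
| 0 | a prefix of $C_0$ | a prefix of $C_0$ |
| 1 | $w$ | $\tau(w)$ |
| 2 | $\tau(w)$ | $w$ |

The proposition $p_b$ holds iff the role is 1, the decoy bit is 0, and the last letter played, if any, is not halting. The proposition $p_c$ is defined likewise with role 2.

In case 2, $a$ observes nothing of the state, $c$ is omitted, and the goal is $XG\,\mathcal H_b^{\ge1}\{p_b\}$. In case 3, $a$ observes the whole state, and the goal is $XG(\mathcal H_b^{\ge1}\{p_b\}\wedge\mathcal H_c^{\ge1}\{p_c\})$.

Suppose that the machine does not halt. Let $a$ use her own die, which the observers do not see, to play any letter that keeps $w$ a prefix of some $C_t$. The observers then see only prefixes of configurations. Each such prefix is also played in roles 1 and 2, with either decoy bit and any values of the other dice. So the goal holds.

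Conversely, suppose that $a$ has a winning strategy, and fix $n\ge1$. Assume that an outcome from $q$ shows $b$ the first $n$ letters of $C_t$. By the goal, the same word is played in role 1 in some outcome from $q$, and its last letter is not halting.

- In case 2, change the role of that outcome to 2 and keep all rolls. Since $a$ cannot see the role, this is again an outcome. It shows $b$ the first $n$ letters of $C_{t+1}$.
- In case 3, that outcome itself shows $c$ the first $n$ letters of $C_{t+1}$. We continue with $b$ and $c$ exchanged.

Role 0 starts the induction at $t=0$. As $n$ was arbitrary, no $C_t$ contains a halting letter. ∎

## 7 Shannon Entropy and One-Time Keys

We now consider the simplest setting in which a secret can be kept. There is a player $a$ with perfect information and one observer $b$, with $a\prec b$. This setting is decidable by Theorem 3. Two natural variants are not.

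### 7.1 Shannon Uncertainty Cannot Be Approximated

Consider deterministic models in which $b$ recognises the initial state, and afterwards sees only his own actions and rolls. Let the dice be fair. A strategy of $a$ and a view of $b$ then determine the probability that $p$ holds. The *Shannon value* of the model is the supremum, over $N$ and strategies of $a$, of the infimum, over views after at least one step, of the entropy of $p$. The models themselves contain no probabilities.

**Theorem 11.** *Fix $0<\varepsilon<1/2$. No algorithm distinguishes such models with Shannon value at least $1-\varepsilon$ from those with Shannon value at most $\varepsilon$.*

*Proof.* Let $h$ be the binary entropy function. Choose a rational $0<\eta<1/2$ with $h(\frac{1+\eta}{2})\ge1-\varepsilon$ and $h(\frac\eta2)\le\varepsilon$. No algorithm separates the rational probabilistic automata that accept some word with probability above $1-\eta$ from those that accept no word with probability above $\eta$ [25, 26].

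Take such an automaton, with acceptance probabilities $\Pr(w)$. We may assume that it starts in a non-accepting state. Let $m$ be a common denominator of its transition probabilities. We simulate its random choices by a jointly controlled lottery, as in [27].

In each step, $a$ chooses $x\in\mathbb Z_m\times\mathbb Z_2$. Simultaneously, $b$ chooses a letter and $y\in\mathbb Z_m\times\mathbb Z_2$. The first component of $x+y$ selects the transition of the automaton. The proposition $p$ holds iff the new automaton state is accepting or the second component of $x+y$ is 1.

If $a$ plays uniformly at random, then $p$ has probability $(1+\Pr(w))/2$ in every view with letters $w$. So if $\Pr(w)\le\eta$ for all $w$, the value is at least $1-\varepsilon$.

Now let $\Pr(w)>1-\eta$. Fix any strategy of $a$ and any rolls of $b$'s die. Let $b$ play $w$ with independent uniform choices of $y$. Each sum $x+y$ is then uniform given the past, so the average probability of $p$ is $(1+\Pr(w))/2$. For some sequence of choices, therefore, $p$ has probability above $1-\eta/2$. The entropy in that view is at most $\varepsilon$. ∎

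### 7.2 A One-Time Key Cannot Replace the Dice

A *keyed strategy* for $a$ uses no roll except the first roll of her own die. It is a deterministic protocol with a secret key of $\log N$ bits.

**Theorem 12.** *Given a model for the setting above and a state $q$, it is undecidable whether, for some $N$, a keyed strategy in $M^N$ enforces $XG\,\mathcal H_b^{\ge1}\{p\}$ from $q$.*

*Proof sketch.* The numbers of indistinguishable histories serve as lossy counters, and the key provides their initial budget. The player must repeat a halting computation of a counter machine forever. Every cheat costs part of the budget, so eventually she cannot cheat. The full proof is in the appendix. ∎

Counting histories in this way goes back to [5], and the budgeted simulation is a standard technique for lossy counter machines [28]. The statement parallels the undecidability of energy games with imperfect information and unknown initial credit [29].

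## 8 Conclusion

We have studied ATL with Hartley uncertainty under the usual assumptions of information-theoretic security: the adversary remembers, the protocol is public, and the participants randomise. When each agent's rolls are visible to the better informed agents, synthesis is decidable exactly if the core of the setting is a chain. So the undecidability found by van der Meyden and Wilke depends on a limited supply of randomness. Theorem 11 also gives an algorithmic reason to prefer Hartley measure to Shannon entropy for agents with perfect recall.

Our semantics requires goals to hold on all outcomes, and evaluates nested strategic operators at states. We have not treated almost-sure goals, or nested operators that inherit the history. The exact complexity for a fixed architecture also remains open.

## A Detailed Proofs

### Proof of Lemma 7

We first show that correctness is definable in monadic second-order logic (MSO). A trajectory is coded by $|St|$ sets of nodes, namely the nodes at which it is in each state. A position is coded by a node. Being a trajectory is MSO-definable, and so are the Boolean and temporal clauses.

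The clause for an insider quantifies over a second trajectory through the same node, and compares the states at that node and its ancestors. The clause for a level $j\ge2$ reads the label. By induction, all tree values are MSO-definable, and therefore so is correctness.

Next, let $h:\tilde t\to t$ be a covering of 1-trees. It maps trajectories to trajectories with the same states. Conversely, every trajectory through $h(x)$ lifts to a trajectory through $x$ with the same states. Induction on formulas shows that $h$ preserves tree values. So $\tilde t$ is correct iff $t$ is. Two bisimilar trees have a common covering, and hence correctness is invariant under bisimulation.

We now use two results of Janin and Walukiewicz. An MSO property of trees that is invariant under bisimulation can be effectively expressed in the modal $\mu$-calculus [19]. Every $\mu$-calculus formula can be effectively translated into a $\mu$-automaton with a parity condition [18].

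At a node in state $v$, such an automaton chooses a set $S$ of states permitted by $v$ and the label. It marks each child with at least one state of $S$, and uses every state of $S$ on some child. It accepts if this can be done so that all infinite sequences of marks along branches satisfy the parity condition.

Let the states of $\mathcal G_1$ be the permitted triples $(v,\text{label},S)$, with the priority of $v$. A triple is initial if $v$ is. Its successors are the triples with first component in $S$. For each $v'\in S$, it has the demand consisting of all triples with first component $v'$.

A run of $\mathcal G_1$ is a run of the $\mu$-automaton, so accepted trees are correct. Conversely, take an accepting run of the $\mu$-automaton on a finitely branching tree. From the root down, make one copy of each child for each state that marks it. This gives a finitely branching covering that $\mathcal G_1$ accepts. ∎

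### Proof of Lemma 6

**Trees of views.** Consider $M^N$ with some dice deleted, so that every remaining die is visible at level 1. All remaining dice are then visible to all insiders. A *view of level $j$* is a finite sequence whose entries consist of a class from $O_j$ and values of the dice visible at level $j$. These views form a tree $T_j$. Forgetting information gives maps $T_j\to T_{j+1}$ that satisfy (P1), and $T_k$ is complete.

A strategy $s_A$ is the same as an assignment of actions to the nodes of each $T_j$, for the members of $A$ at level $j$. Add sets $P$ satisfying (P2), and let each node inherit the components for the higher levels from its images. The trajectories of $T_1$ are then exactly the paths in $out(s_A)$. A formula therefore has a *true value* at each position, given by Section 4.2, as well as a tree value.

**Claim.** Suppose that, for all non-root $x\in T_1$, the set $P(x)$ lists the formulas of $\Phi$ that hold at $x$ on some trajectory through $x$. Here "hold" may refer either to true values throughout, or to tree values throughout. Then true values and tree values coincide on $\Phi$.

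We argue by induction on formulas. Only $\mathcal K_b\psi$ needs attention.

If $b$ is an insider, two outcomes are indistinguishable for $b$ up to time $n$ iff they pass through the same node of $T_1$ at time $n$ and their states are $\sim_b$-equivalent up to $n$. So the two clauses agree.

Let $b$ be at level $j\ge2$, with current view $u$. By repeated use of (P2), $\neg\psi\notin P(u)$ iff $\neg\psi\notin P(x)$ for all $x\in T_1$ that map to $u$. By the assumption and the induction hypothesis, this says that $\psi$ is true on every outcome with view $u$. This proves the claim.

**From a strategy to a tower.** Let $s_A$ be winning in $M^N$. It ignores all dice that no core agent sees, so we delete them by Observation 2. For a non-root node $u\in T_j$, let $P(u)$ be the set of formulas of $\Phi$ that are true at the current position of some outcome with view $u$. Then (P2) holds, and $T_1$ is correct by the claim. So $T_1\to\dots\to T_k$ is a tower.

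**From a tower to a strategy.** Let $t_1\to\dots\to t_k$ be a tower with at most $N$ children per node. Keep one die for each level, belonging to an agent of that level. The strategy will ignore the other dice.

We define maps $h_j:T_j\to t_j$ for $j=k,\dots,1$, commuting with the projections. Roots go to roots. Suppose that $h_j(v)=x$, and that $v'$ extends $v$ by an observation $o$ and rolls $r_j,\dots,r_k$. List the children of $x$ with observation $o$. If $j<k$, keep only those lying over $h_{j+1}(u')$, where $u'$ is the image of $v'$ in $T_{j+1}$. The list is nonempty, by completeness or by (P1), and it has at most $N$ entries. Let $h_j(v')$ be its $r_j$-th entry, counted cyclically.

Give each $v\in T_j$ the label of $h_j(v)$. These maps have two properties.

First, each $h_j$ is a covering. For $j=k$ this holds because $r_k$ ranges over the whole list. For $j<k$, let $x'$ be a child of $h_j(v)$. Since $h_{j+1}$ is a covering, $\pi(x')=h_{j+1}(u')$ for some child $u'$ of the image of $v$. Extend $v$ by $obs(x')$, the rolls of $u'$, and a suitable $r_j$. This extension is mapped to $x'$.

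Secondly, for each $u\in T_{j+1}$, the map $h_j$ sends the nodes over $u$ onto the nodes over $h_{j+1}(u)$. This follows by induction on the depth of $u$. Given $x'$ over $h_{j+1}(u)$, lift its parent to a node over the parent of $u$, and choose $r_j$ as before.

By the second property, the labelled trees $T_j$ satisfy (P2). By the first, and the invariance shown in the proof of Lemma 7, $T_1$ is correct. The action labels define a strategy $s_A$, in which each agent uses only its own view. By the claim, $\gamma$ is true on all outcomes from $q$. By Observation 2, $s_A$ is winning in $M^N$. ∎

### Proof of Theorem 12

We reduce from halting of a deterministic machine with two counters $c_1,c_2$, both initially zero.

**The program.** We build a finite graph whose edges carry instructions $\mathsf{move}(u,v)$ and $\mathsf{reset}(u)$, over the counters $x,y,c_1,c_2$.

- Every machine instruction begins with $\mathsf{move}(x,y)$.
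- An increment of $c_i$ continues with $\mathsf{move}(x,c_i)$.
- A test of $c_i$ continues with a choice between $\mathsf{move}(c_i,y)$ for the decrement branch and $\mathsf{reset}(c_i)$ for the zero branch.
- The halting location has self-loops $\mathsf{move}(c_1,x)$, $\mathsf{move}(c_2,x)$ and $\mathsf{move}(y,x)$. It also has an exit, through $\mathsf{reset}(c_1)$ and $\mathsf{reset}(c_2)$, back to the initial location.

A *pass* runs from the initial location to the end of this exit.

**The model.** The observer distinguishes the initial state $q$ from all others. Every other state records the program location, the last edge, a public bit, a decoy bit, and a *role*. The role is $\mathsf{leader}$, $\mathsf{junk}$, or the name of a counter. The observer sees only the location, the edge and the public bit. The proposition $p$ holds iff the role is $\mathsf{leader}$ and the decoy bit is 0.

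In the first step, $a$ chooses the role $\mathsf{leader}$ or $x$, and the decoy bit is chosen nondeterministically and then kept. In each later step, $a$ chooses an outgoing edge, and the public bit is chosen nondeterministically. If the edge is $\mathsf{move}(u,v)$ and the role is $u$, she also decides whether to *select* the current history. Roles change only as follows.

- Under $\mathsf{reset}(u)$, the role $u$ becomes $\mathsf{junk}$.
- Under $\mathsf{move}(u,v)$ with public bit 0, a selected history becomes $\mathsf{junk}$. A leader has two successors, with roles $\mathsf{leader}$ and $v$.
- Under $\mathsf{move}(u,v)$ with public bit 1, a leader becomes $\mathsf{junk}$. A selected history has two successors, with roles $\mathsf{leader}$ and $v$.

By Observation 2, we delete all rolls except the key. In a class of outcomes from $q$ that $b$ cannot distinguish, we count only the histories with decoy bit 0. Let $L$ be the number of leaders. Let the value of a counter be the number of histories with that role, and let $S$ be the sum of the four counters.

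**If the machine halts, some key suffices.** Suppose that it halts in $T$ steps, and take $N=2T+1$. The player assigns $\mathsf{leader}$ to one key value and $x$ to all others. She repeats the true computation forever, returning all units to $x$ after each pass. For each move she selects exactly one history with decoy bit 0 in each class. She treats the twin of every history, with decoy bit 1, in the same way.

For either public bit, the class then contains one leader with each decoy bit, and exactly one unit is transferred. So both values of $p$ always remain possible.

**If some key suffices, the machine halts.** Fix a winning keyed strategy. We follow an infinite sequence of classes. At each step we choose an edge that $a$ plays in some history of the current class, and then the public bit that leaves fewer leaders. The new class is nonempty. Histories in which $a$ plays another edge are lost, which can only decrease the counts. Since the strategy is winning, $L\ge1$ at all times.

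Consider $\mathsf{move}(u,v)$, with $m$ selected histories and $\tilde L\le L$ leaders taking this edge. The new number of leaders is $L'=\min(\tilde L,m)$. The counter $u$ loses at least $m\ge L'\ge 1$, the counter $v$ gains at most $L'$, and no other counter increases. A reset increases nothing. Thus neither $L$ nor $S$ ever increases, and both are eventually constant.

Every pass is finite. Each simulated instruction strictly decreases $x$, and each self-loop at the halting location strictly decreases $c_1+c_2+y$. Hence some complete pass takes place after $L$ and $S$ have become constant.

That pass starts with $c_1=c_2=0$. In it, every move transfers exactly $L$ units, every reset is applied to an empty counter, and nothing else changes. So $c_1/L$ and $c_2/L$ follow the computation of the machine, which therefore halts. ∎
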